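\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}

\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\artanh}{artanh}
\def\X{\mathbb{X}}
\def\U{\mathbb{U}}
\def\V{\mathbb{V}}
\def\W{\mathbb{W}}
\def\Y{\mathbb{Y}}
\def\D{\mathbb{D}}
\def\E{\mathrm{E}}
\def\G{\mathcal{G}}
\def\Pset{\mathcal{P}}
\def\Hset{\mathcal{H}}
\allowdisplaybreaks[4]

\begin{document}

\begin{frontmatter}
\title{A Sharp Worst-case Limit on Feedback in Multi-step Model Predictive Control with Probabilistic Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Predictor substitution allows Model Predictive Control (MPC) with multi-step predictors to re-optimise safely at every time step, provided the prediction error bounds never fail. We determine what is achievable if each bound may fail with probability $\delta$ on any fixed input sequence.
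We consider i.i.d.\ disturbances and a known subsystem with fading memory, coupled to an unknown subsystem so that only the $N$-step predictor can certify a departure from the terminal feedback law.
For long horizons and rare constraint violations, the best average cost that can be guaranteed over all such plants is the optimal cost under an information limit of $\ln(1/\delta)/N$ nats per step. The lower bound applies to every controller, even one that knows the plant.
In a four-state example, a safe controller can save at most a fraction of about $2\ln(1/\delta)/N$ of the cost of the terminal law. In the same example, predictor substitution with the shifted candidate sequence saves almost the entire cost if $\delta=0$, but can violate the constraints with certainty although $\delta$ is exponentially small in $N$.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Multi-step predictors give Model Predictive Control (MPC) a separate model and a separate error bound for each future time step. This avoids propagating uncertainty through the dynamics, but predictions made at different times need not agree, which complicates receding horizon operation \citep{kohler:2022}. One remedy is a multi-rate controller, which commits to a block of moves before optimising again \citep{terzi:2022,saccani:2023}.

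Another remedy is to reuse old predictions. \citet{maddalena:2021} relax the constraints by intersecting old and new prediction sets. \citet{steffen:2026} replace a predictor that causes infeasibility by a longer one, started from a past state and evaluated on the inputs applied since. Their controller re-optimises at every step, satisfies the constraints, and has an average cost no greater than a constant $\sigma^2$ determined by the terminal ingredients. These guarantees assume error bounds that never fail. As the authors remark, bounds computed from samples are approximate, so it is natural to ask how far this assumption can be weakened.

Suppose that a bound fails with probability at most $\delta$ for each initial state and each fixed input sequence. A block of moves chosen in advance inherits this probability. A substituted predictor need not, because it is evaluated on inputs that were chosen after some of the disturbances had been observed. For a known linear plant this is harmless, since the error does not depend on the inputs \citep{hewing:2020}. For nonlinear plants, \citet{kohler:2024} require prediction sets that are valid under every causal policy, and construct them from contraction metrics of a known single-step model. Related effects have been found in reinforcement learning with action sequences \citep{li:2025}, and for empirical one-step reachable sets, whose miscoverage rises from $5\%$ to $50\%$ under feedback in a recent example \citep{pac:2026}. We know of no earlier result that determines the closed-loop performance that open-loop bounds of a given confidence can safely support.

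In this work we determine that performance for a class of plants in which any departure from the terminal law must be certified by the $N$-step predictor. The cost is generated by an arbitrary known subsystem with fading memory and i.i.d.\ disturbances. If $\delta$ decays as $e^{-\rho N}$, then the best average cost that can be guaranteed with rare constraint violations tends to $C(\rho)$, the optimal cost when the control perturbations carry at most $\rho$ nats per step about the disturbances. In particular, if $\delta$ decays more slowly than exponentially, re-optimisation has no asymptotic worst-case advantage over a perturbation sequence fixed in advance. An explicit example gives bounds for finite $N$ on how far $\sigma^2$ can be improved. It also shows that the safety guarantee of predictor substitution can fail at every exponent $\rho$ below the one that makes the error bounds deterministic.

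The function $C$ is the inverse of the rate--cost function studied in networked control \citep{tanaka:2018,kostina:2019,atay:2026}, although our problem has no communication channel. Our upper bound uses a change of measure familiar from adaptive data analysis \citep{dwork:2015,russo:2016}. The main step is the lower bound. It takes a causal version of the dual rate--distortion problem \citep{csiszar:1974} and turns its solution into a time-invariant plant that runs a cumulative sum test \citep{page:1954} on its own controller. A tradeoff between performance and statistical detectability also underlies the analysis of stealthy attacks by \citet{bai:2017}.

Section~\ref{sec:problem} defines the plants and the objective. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:optimal} combines them. Section~\ref{sec:example} treats the example and Section~\ref{sec:conclusion} concludes.

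\section{Problem formulation}\label{sec:problem}
We use the model of \citet{steffen:2026} with random disturbances,
\begin{equation}\label{eq:plant}
x_{k+1}=g(x_k,u_k)+Gd_k,\qquad u_k=\kappa(x_k)+v_k .
\end{equation}
Here $g$ and the terminal law $\kappa$ are continuous, $G$ is a matrix, and the $d_k$ are independent with a common law $\mu$ whose support $\D$ is compact. The perturbation $v_k$ lies in a compact subset $\V$ of the unit ball, with $0\in\V$. The state constraint is $x_k\in\X$. So that the plant can be followed after a violation, we assume that a compact set $\bar\X\supseteq\X$ is invariant for all $v\in\V$ and $d\in\D$. The input set $\U$ contains $\kappa(\bar\X)\oplus\V$, so input constraints always hold. The multi-step predictors are the sets
\[
\X_i(x,v_{0:i-1})=\{\bar f_i(x,v_{0:i-1})\}\oplus\W_i,\quad i=1,\ldots,N,
\]
with $\W_i$ compact.

\begin{assum}\label{as:valid}
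For each $x_0\in\bar\X$, each $i\leqslant N$ and each deterministic sequence $v_{0:i-1}\in\V^i$,
\[
\Pr\bigl(x_i\notin\X_i(x_0,v_{0:i-1})\bigr)\leqslant\delta .
\]
\end{assum}

\begin{rem}
The disturbance sequences on which a predictor fails form an open subset of $\D^i$. Hence $\delta=0$ gives the deterministic assumption of \citet{steffen:2026}, whose results we do not dispute. For $\delta>0$, Assumption~\ref{as:valid} is stronger than coverage on average over sampled states and input sequences, so our lower bounds also apply under that weaker condition.
\end{rem}

We study plants for which substitution is needed. The state is $x=(\xi,q,y,\eta)$, the law $\kappa$ depends only on $\xi$, and
\begin{subequations}\label{eq:class}
\begin{align}
\xi_{k+1}&=g_0(\xi_k,u_k)+d_k,\label{eq:known}\\
q_{k+1}&=v_k,\\
(y_{k+1},\eta_{k+1})&=g_1(x_k,u_k)+G_1d_k .\label{eq:unknown}
\end{align}
\end{subequations}
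The subsystem \eqref{eq:known}, its compact state set $\Xi$ and the law $\mu$ are fixed and known. The subsystem \eqref{eq:unknown} is arbitrary, with $y\in[0,1]$ and $\eta$ in a compact set $\Y$ of any finite dimension. Thus $\bar\X=\Xi\times\V\times[0,1]\times\Y$. The variable $y$ uses up the room available for perturbations:
\begin{equation}\label{eq:X}
\X=\{x\in\bar\X:\|q\|+y\leqslant1\}.
\end{equation}
The predictors are $\bar f_i(x,v_{0:i-1})=(0,v_{i-1},0,0)$ with
\begin{equation}\label{eq:W}
\begin{aligned}
\W_i&=\Xi\times\{0\}\times[0,1]\times\Y,\quad i<N,\\
\W_N&=\Xi\times\{0\}\times\{0\}\times\Y .
\end{aligned}
\end{equation}
Sharper bounds on $\xi$ would add no information, since \eqref{eq:known} is known. We have $\X_1(x,0)\subseteq\X$, so $v=0$ is always safe and $\X$ is a robustly invariant terminal set. A nonzero perturbation is certified only by the $N$-step predictor, started $N-1$ steps before the perturbation is applied.

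Let $\G(N,\delta)$ be the set of plants \eqref{eq:class}, each with an initial state in $\X$, that satisfy Assumption~\ref{as:valid} for these predictors. The condition is simply that $\Pr(y_N\neq0)\leqslant\delta$ from every state in $\bar\X$ and for every fixed perturbation sequence.

\begin{assum}\label{as:fading}
The stage cost $\ell:\Xi\times\V\to[0,\infty)$ is continuous. There is a constant $K$ such that any two trajectories of \eqref{eq:known} in $\Xi$ with the same perturbations and disturbances satisfy
$\sum_{k\geqslant0}|\ell(\xi_k,v_k)-\ell(\xi'_k,v_k)|\leqslant K$.
\end{assum}

This holds, for instance, if $\ell$ is Lipschitz and $\kappa$ makes \eqref{eq:known} a contraction in some norm, uniformly in $v$. Adding a positive weight on the other states only increases the cost, so it preserves all lower bounds below.

A \emph{controller} is any measurable rule that chooses $v_k$ from $x_{0:k}$, $v_{0:k-1}$ and random variables independent of the disturbances. Its average cost and violation frequency are
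\begin{align*}
\bar J&=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\E\,\ell(\xi_k,v_k),\\
\bar F&=\limsup_{T\to\infty}\frac1T\sum_{k=1}^{T}\Pr(x_k\notin\X).
\end{align*}
Our objective is to determine
\begin{equation}\label{eq:value}
\bar J^\ast_N(\delta,\alpha)=\sup_{\G(N,\delta)}\ \inf\{\bar J:\bar F\leqslant\alpha\},
\end{equation}
where the infimum is over controllers for the given plant. Our upper bounds use a single controller for all plants, so the results are the same if the controller must be chosen first.

Throughout Sections~\ref{sec:upper}--\ref{sec:optimal}, Assumption~\ref{as:fading} holds and $\delta_N>0$ is a sequence satisfying
\begin{equation}\label{eq:rho}
\delta_N\to0,\qquad N^{-1}\ln(1/\delta_N)\to\rho\in[0,\infty).
\end{equation}

\section{Feedback with limited information}\label{sec:upper}

\subsection{The cost--rate function}
Let $\Pset_L$ be the set of laws of $(d,v)=(d_{0:L-1},v_{0:L-1})$ under which each $d_k$ has law $\mu$ and is independent of $(d_{0:k-1},v_{0:k})$. Under any controller, every window of $L$ consecutive steps has its law in $\Pset_L$. This set is convex and weakly compact, because it is defined by the linear conditions
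\[
\E[f(d_k)f'(d_{0:k-1},v_{0:k})]=\E_\mu[f]\;\E[f'(d_{0:k-1},v_{0:k})]
\]
for continuous $f,f'$.

For $\Pi\in\Pset_L$ with $v$-marginal $\Pi_v$, the mutual information $I(\Pi)$ is the relative entropy of $\Pi$ with respect to $\mu^L\otimes\Pi_v$. It is convex in $\Pi$ and satisfies the Donsker--Varadhan formula
\begin{equation}\label{eq:DV}
I(\Pi)=\sup_f\bigl\{\E_\Pi f-\ln\E_{\mu^L\otimes\Pi_v}e^{f}\bigr\},
\end{equation}
where $f$ ranges over continuous functions \citep[Lemma~1.4.3]{dupuis:1997}. By uniform approximation, Lipschitz functions suffice.

Fix a point of $\Xi$, and let $c_L(d,v)$ be the sum of the first $L$ stage costs from that point. For $r\geqslant0$ define
\[
C_L(r)=\inf\bigl\{L^{-1}\E_\Pi c_L:\Pi\in\Pset_L,\ I(\Pi)\leqslant Lr\bigr\}.
\]

\begin{lem}\label{lem:C}
The limit $C(r)=\lim_{L\to\infty}C_L(r)$ exists, and
\begin{equation}\label{eq:fekete}
C(r)=\inf_{L\geqslant1}\{C_L(r)+K/L\}.
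\end{equation}
The function $C$ is convex, nonincreasing and continuous on $[0,\infty)$, and $C(r)\geqslant C(0)-K\sqrt{r/2}$.
\end{lem}

\begin{pf}
Concatenating two independent blocks adds their mutual informations. By Assumption~\ref{as:fading} it adds their costs up to an error of $K$. Hence $LC_L(r)+K$ is subadditive in $L$, and Fekete's lemma gives the limit and \eqref{eq:fekete}. Each $C_L$ is convex and nonincreasing. So is $C$, which is therefore continuous on $(0,\infty)$.

Let $\bar c(v)=\E_{\mu^L}c_L(d,v)$, so that $\bar c(v)\geqslant LC_L(0)$. Changing one disturbance changes $c_L$ by at most $K$. The bounded differences inequality \citep{mcdiarmid:1989} gives $\E_{\mu^L}e^{t(\bar c-c_L)}\leqslant e^{t^2LK^2/8}$ for every $v$ and $t>0$. If $I(\Pi)\leqslant Lr$, then \eqref{eq:DV} yields
\[
\E_\Pi[\bar c-c_L]\leqslant L(r/t+tK^2/8).
\]
Optimising over $t$ gives $C_L(r)\geqslant C_L(0)-K\sqrt{r/2}$. This proves the last claim, and with it continuity at zero. \qed
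\end{pf}

Note that $C(0)$ is the best average cost of perturbations chosen without any measurement.

\subsection{Validity of substituted predictors}
The following bound applies to any plant \eqref{eq:plant} satisfying Assumption~\ref{as:valid}.

\begin{lem}\label{lem:change}
Let $j\leqslant k<k+i\leqslant t$ with $i\leqslant N$. Suppose that, conditionally on $(d_{0:j-1},v_{0:j-1})$, the closed-loop law of $(d_{j:t-1},v_{j:t-1})$ has density $\Lambda$ with respect to $\mu^{t-j}\otimes\nu$. Here $\nu$ is a probability measure that may depend on the conditioning variables. Then, for every real $B$,
\[
\Pr\bigl(x_{k+i}\notin\X_i(x_k,v_{k:k+i-1})\bigr)\leqslant e^B\delta+\Pr(\Lambda>e^B).
\]
\end{lem}

\begin{pf}
The conditioning fixes $x_j$. Fixing $v_{j:t-1}$ and $d_{j:k-1}$ also fixes $x_k$, and then the predictor fails on a set of $d_{k:k+i-1}$ of measure at most $\delta$. So the failure event has measure at most $\delta$ under $\mu^{t-j}\otimes\nu$. Its intersection with $\{\Lambda\leqslant e^B\}$ therefore has closed-loop probability at most $e^B\delta$. \qed
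\end{pf}

\begin{thm}\label{thm:upper}
For every $\epsilon>0$ there are a controller that measures only $\xi$ and a sequence $\alpha_N\to0$ such that, on every plant in $\G(N,\delta_N)$,
\[
\bar J\leqslant C(\rho)+\epsilon,\qquad \sup_{k\geqslant N}\Pr(x_k\notin\X)\leqslant\alpha_N .
\]
\end{thm}

\begin{pf}
If $\rho>0$, choose $r\in[0,\rho)$ with $C(r)<C(\rho)+\epsilon$. If $\rho=0$, take $r=0$. By \eqref{eq:fekete} there are $L$ and $\Pi\in\Pset_L$ with $I(\Pi)\leqslant Lr$ and $\E_\Pi c_L+K\leqslant L(C(\rho)+\epsilon)$.

The controller divides time into blocks of length $L$ and recovers past disturbances from \eqref{eq:known}. It draws each perturbation from its conditional law under $\Pi$, given the earlier disturbances and perturbations of the current block. The blocks are then independent with law $\Pi$, and Assumption~\ref{as:fading} gives the cost bound.

Since $\X_N(x,v)\subseteq\X$ for all $x$ and $v$, a violation at time $k+N$ requires the $N$-step predictor started at $x_k$ to fail. Cover the times $k,\ldots,k+N-1$ by $n=\lceil N/L\rceil+1$ consecutive blocks and apply Lemma~\ref{lem:change} with $\nu=\Pi_v^n$. Then $\ln\Lambda$ is a sum of $n$ i.i.d.\ integrable variables with mean $I(\Pi)\leqslant Lr$, and its law depends on neither $k$ nor the plant.

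If $\rho>0$, take $B=N(r+\rho)/2$. Then $e^B\delta_N\to0$ by \eqref{eq:rho}, and $\Pr(\Lambda>e^B)\to0$ by the law of large numbers. If $\rho=0$, then $\Lambda=1$, and $B=0$ gives $\alpha_N=\delta_N$. \qed
\end{pf}

\section{A lower bound for all controllers}\label{sec:lower}
We construct a plant that accumulates evidence that the perturbations depend on the disturbances, and sets $y=1$ when the evidence is strong. Fixed sequences rarely produce such evidence, so the predictors are valid. A controller with low cost cannot avoid producing it.

\subsection{One score for all controllers}
Let $\Hset_L$ be the convex set of Lipschitz functions $h$ on $\D^L\times\V^L$ that satisfy
\begin{equation}\label{eq:score}
\E_{\mu^L}e^{h(d,v)}\leqslant1\ \ \forall v,\qquad h(d,0)\leqslant0\ \ \forall d .
\end{equation}
The first condition will give open-loop validity. The second ensures that a positive score requires a nonzero perturbation.

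\begin{lem}\label{lem:score}
For every $r>0$ and $L\geqslant1$ there are $h\in\Hset_L$ and $\lambda\geqslant0$ such that, for all $\Pi\in\Pset_L$,
\begin{equation}\label{eq:dual}
\E_\Pi\bigl[c_L+\lambda(h-Lr)\bigr]\geqslant L\,C(r+1/L)-K-1 .
\end{equation}
\end{lem}

\begin{pf}
We first show that, for each $\Pi\in\Pset_L$,
\begin{equation}\label{eq:suph}
\sup_{h\in\Hset_L}\E_\Pi h\geqslant I(\Pi)-1 .
\end{equation}
Given a Lipschitz function $f$, put
\[
\hat f(d,v)=f(d,v)-\ln\E_{\mu^L}e^{f(\cdot,v)} .
\]
Then $\hat f$ is Lipschitz and $\E_{\mu^L}e^{\hat f(\cdot,v)}=1$ for all $v$. By Jensen's inequality, $\E_\Pi\hat f$ is at least the expression in braces in \eqref{eq:DV}. The functions $h_n=\min\{1,n\|v\|\}\hat f$ belong to $\Hset_L$, again by Jensen's inequality. By bounded convergence,
\[
\E_\Pi h_n\to\E_\Pi\hat f-\E_\Pi[\hat f\,\mathbf 1_{\{v=0\}}].
\]
The last expectation is at most $\E_\Pi e^{\hat f(d,0)}=1$, because $d$ has law $\mu^L$. Taking the supremum over $f$ proves \eqref{eq:suph}.

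Now consider the convex cone
\[
\mathcal K=\{\lambda(h-Lr):\lambda\geqslant0,\ h\in\Hset_L\}.
\]
The map $(\Pi,\phi)\mapsto\E_\Pi[c_L+\phi]$ is affine and continuous in each argument, for the weak topology on $\Pset_L$ and the uniform topology on $\mathcal K$. Both sets are convex and $\Pset_L$ is compact. The minimax theorem of \citet{sion:1958} therefore gives
\[
\sup_{\phi\in\mathcal K}\min_{\Pi\in\Pset_L}\E_\Pi[c_L+\phi]
=\min_{\Pi\in\Pset_L}\sup_{\phi\in\mathcal K}\E_\Pi[c_L+\phi].
\]
If $I(\Pi)>Lr+1$, the supremum on the right is infinite by \eqref{eq:suph}. Otherwise it is at least $\E_\Pi c_L\geqslant LC_L(r+1/L)$. By \eqref{eq:fekete}, the common value is at least $LC(r+1/L)-K$, so some $\phi\in\mathcal K$ satisfies \eqref{eq:dual}. \qed
\end{pf}

\subsection{Construction of the plant}
Given $r$, $L$ and the function $h$ of Lemma~\ref{lem:score}, define
\begin{gather*}
\bar e=\max|h/L-r|,\qquad M=(L+1)\bar e,\\
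H=M+1+N\bar e .
\end{gather*}
Let $\eta=(m,b)$ and $\Y=(\D^L\times\V^L)\times[0,H]$. The component $m$ is a shift register that appends $(d_k,v_k)$ and drops its oldest entry, so
\[
m_k=(d_{k-L:k-1},v_{k-L:k-1})\quad\text{for }k\geqslant L .
\]
With $e_k=h(m_k)/L-r$, and with $\sat$ denoting projection onto an interval, the remaining dynamics are
\begin{subequations}\label{eq:monitor}
\begin{align}
b_{k+1}&=\sat_{[0,H]}(b_k-e_k),\label{eq:b}\\
y_{k+1}&=\sat_{[0,1]}(M+1-b_k).\label{eq:y}
\end{align}
\end{subequations}
This is a time-invariant subsystem of the form \eqref{eq:unknown}. Its dimension does not depend on $N$, and its update is Lipschitz in $(y,\eta,v,d)$ uniformly in $N$. Note that $|b_{k+1}-b_k|\leqslant\bar e$.

\begin{lem}\label{lem:valid}
For $N\geqslant L+2$, this plant satisfies Assumption~\ref{as:valid} with $\delta=\exp\bigl(M+1-(N-1-L)r\bigr)$.
\end{lem}

\begin{pf}
Fix an initial state and a perturbation sequence. If $y_N\neq0$, then $b_{N-1}<M+1$, and hence $b_j<H$ for all $j\leqslant N-1$. The upper limit in \eqref{eq:b} is then inactive, so $b_{j+1}\geqslant b_j-e_j$ for $j\leqslant N-2$. Summing from $j=L$ and using $b_L\geqslant0$ gives
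\[
Z:=\frac1L\sum_{j=L}^{N-2}h(m_j)>(N-1-L)r-M-1 .
\]
Write $Z=(Z_1+\cdots+Z_L)/L$, where $Z_p$ collects the terms $h(m_j)$ with $j\equiv p$ modulo $L$. The terms of $Z_p$ depend on disjoint sets of disturbances, so $\E e^{Z_p}\leqslant1$ by \eqref{eq:score}. Convexity of the exponential gives $\E e^Z\leqslant1$, and Markov's inequality completes the proof. \qed
\end{pf}

\subsection{The cost of avoiding violations}
\begin{thm}\label{thm:lower}
For every $\epsilon>0$ there is a constant $A$ with the following property. For all sufficiently large $N$, there is a plant in $\G(N,\delta_N)$ on which every controller satisfies
\[
\bar J\geqslant C(\rho)-\epsilon-A\bar F .
\]
\end{thm}

\begin{pf}
By Lemma~\ref{lem:C} we can choose $r>\rho$ and $L$ such that
\[
C(r+1/L)-(2K+1)/L\geqslant C(\rho)-\epsilon .
\]
Take the plant above, with any initial state in $\X$. Since $r>\rho$, Lemma~\ref{lem:valid} and \eqref{eq:rho} show that it belongs to $\G(N,\delta_N)$ for large $N$. Fix a controller and define the events
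\[
\mathcal E_j=\{b_j\leqslant M,\ v_j\neq0\}.
\]
On $\mathcal E_j$ we have $y_{j+1}=1$ and $q_{j+1}\neq0$, so $x_{j+1}\notin\X$.

We first bound the accumulated score. Let $o_k=\max\{0,e_k-b_k\}$, so that $0\leqslant o_k\leqslant\bar e$ and $b_{k+1}\leqslant b_k-e_k+o_k$. Suppose that $k\geqslant L$ and $o_k>0$. Then $b_k<\bar e$, and so $b_j\leqslant M$ for $k-L\leqslant j\leqslant k-1$. Moreover $h(m_k)>0$, so \eqref{eq:score} implies that $v_j\neq0$ for one of these $j$. Thus
\[
o_k\leqslant\bar e\sum_{j=k-L}^{k-1}\mathbf 1_{\mathcal E_j},\qquad k\geqslant L .
\]
Summing $e_k\leqslant b_k-b_{k+1}+o_k$ gives
\begin{equation}\label{eq:budget}
\sum_{k=L}^{T+L-1}e_k\leqslant H+L\bar e\sum_{j=0}^{T+L-2}\mathbf 1_{\mathcal E_j}.
\end{equation}

Next, for each $k\geqslant0$ the law of $m_{k+L}$ belongs to $\Pset_L$. By Assumption~\ref{as:fading}, the cost incurred in this window is at least $c_L(m_{k+L})-K$. Hence \eqref{eq:dual} and the choice of $r$ and $L$ give
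\[
\frac1L\sum_{j=k}^{k+L-1}\E\,\ell(\xi_j,v_j)+\lambda\,\E e_{k+L}\geqslant C(\rho)-\epsilon .
\]
Average over $k=0,\ldots,T-1$, apply \eqref{eq:budget} and let $T\to\infty$. With $A=\lambda L\bar e$, which does not depend on $N$, we obtain
\begin{equation}\label{eq:events}
\bar J+A\limsup_{T\to\infty}\frac1T\sum_{j=0}^{T-1}\Pr(\mathcal E_j)\geqslant C(\rho)-\epsilon .
\end{equation}
The limit superior is at most $\bar F$. \qed
\end{pf}

The theorem places no restriction on the controller. It therefore covers every substitution rule, candidate set and constraint tightening, as well as the compositions of predictors that \citet{steffen:2026} propose as future work.

\section{The optimal guaranteed average cost}\label{sec:optimal}
The two bounds meet, which gives our main result.

\begin{thm}\label{thm:main}
Under Assumption~\ref{as:fading} and \eqref{eq:rho}, the value \eqref{eq:value} satisfies
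\begin{align*}
C(\rho)&=\lim_{\alpha\downarrow0}\,\liminf_{N\to\infty}\bar J^\ast_N(\delta_N,\alpha)\\
&=\lim_{\alpha\downarrow0}\,\limsup_{N\to\infty}\bar J^\ast_N(\delta_N,\alpha).
\end{align*}
\end{thm}

\begin{pf}
Fix $\epsilon>0$ and $\alpha>0$. For large $N$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
C(\rho)-\epsilon-A\alpha\leqslant\bar J^\ast_N(\delta_N,\alpha)\leqslant C(\rho)+\epsilon,
\]
where $A$ does not depend on $\alpha$ or $N$. Let $N\to\infty$, then $\alpha\downarrow0$, and finally $\epsilon\downarrow0$. \qed
\end{pf}

If $\delta_N$ decays polynomially, the limit is $C(0)$, the cost of perturbations fixed in advance. One might hope to do better on favourable plants by learning that their predictors never fail. This is impossible if the risk must be small at each time step.

\begin{cor}
Let $\epsilon$, $A$ and $N$ be as in Theorem~\ref{thm:lower}. There is a plant $\Sigma\in\G(N,0)$ with the following property. If a controller achieves $\sup_{k\geqslant N}\Pr(x_k\notin\X)\leqslant\alpha$ on every plant in $\G(N,\delta_N)$ that has the state space and initial state of $\Sigma$, then its cost on $\Sigma$ satisfies $\bar J\geqslant C(\rho)-\epsilon-A\alpha$.
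\end{cor}

\begin{pf}
Append to $\eta$ a state $\tau\in[0,1]$ with $\tau_{k+1}=\tau_k/2$ and $\tau_0=1$. Multiply the right side of \eqref{eq:y} by $\chi(\tau_k)$, where $\chi:[0,1]\to[0,1]$ is continuous. Since $m$ and $b$ do not depend on $y$, all these plants belong to $\G(N,\delta_N)$. The choice $\chi=0$ gives a plant $\Sigma\in\G(N,0)$.

For $j\geqslant N$, consider $\chi(\tau)=\sat_{[0,1]}(2-2^j\tau)$. On this plant, $(x_{0:j},v_{0:j})$ has the same law as on $\Sigma$, and $\mathcal E_j$ implies $x_{j+1}\notin\X$. Hence $\Pr(\mathcal E_j)\leqslant\alpha$ on $\Sigma$. The derivation of \eqref{eq:events} did not use \eqref{eq:y}, so it applies to $\Sigma$. \qed
\end{pf}

Unlike Theorem~\ref{thm:lower}, the corollary uses plants with no common Lipschitz constant.

\section{Example}\label{sec:example}
We now give bounds for finite $N$ and examine predictor substitution itself. The known subsystem is a measured load $\xi=z$ with $z_{k+1}=d_k$, where $d_k=\pm1$ with equal probability. We take
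\[
\kappa(z)=z,\quad \ell=u^2=(z+v)^2,\quad \V=[-1,1],
\]
together with $\U=[-3,3]$ and the slightly conservative set $\Xi=[-1,1+2a]$, where $0<a\leqslant1/2$. The terminal law cancels the load at average cost $1$. A perturbation can save effort by leaving a residual $q$.

For $\theta\in(0,1)$ and $c=1-\theta^2$, consider the plant
\begin{equation}\label{eq:example}
\begin{aligned}
z_{k+1}&=d_k,\qquad q_{k+1}=u_k-z_k,\\
y_{k+1}&=\sat_{[0,1]}(2-b_k),\\
b_{k+1}&=\sat_{[0,N]}(b_k+u_k^2/c-1),
\end{aligned}
\end{equation}
with $\eta=b$ and $\Y=[0,N]$. One may think of $b$ as the temperature of an actuator that is heated by its own effort, and of $y$ as an extra error that appears when the actuator is cold. Fixed perturbation sequences almost always keep it warm, whereas an efficient controller does not.

For $\theta\in[0,1]$ define
\begin{align*}
\psi(\theta)&=\tfrac{1+\theta}2\ln(1+\theta)+\tfrac{1-\theta}2\ln(1-\theta)\\
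&=\sum_{j\geqslant1}\frac{\theta^{2j}}{2j(2j-1)},
\end{align*}
which increases from $0$ to $\ln2$. Let $\Gamma(\psi(\theta))=\theta^2$, and $\Gamma(r)=1$ for $r>\ln2$. The series shows that $\Gamma(r)\leqslant2r$ and that $\Gamma(r)/r\to2$ as $r\downarrow0$.

\begin{thm}\label{thm:finite}
Let $N\geqslant3$, $\delta\in(0,1)$ and $\Delta=\ln(1/\delta)$.

(i) There is a four-state plant in $\G(N,\delta)$ on which every controller satisfies
\[
\bar J\geqslant(1-\bar F)\Bigl(1-\Gamma\Bigl(\frac{\Delta+1}{N-2}\Bigr)\Bigr).
\]
(ii) For each $\gamma\in(0,1)$ there is a controller that, on every plant in $\G(N,\delta)$ and for all $k>N$, satisfies
\[
\bar J=1-\Gamma\Bigl(\frac{(1-\gamma)\Delta}{N}\Bigr),\quad \Pr(x_k\notin\X)\leqslant2\delta^{\gamma^2/27}.
\]
\end{thm}

The proof is in Appendices~\ref{app:lower} and~\ref{app:upper}. Part (i) bounds the guaranteed saving over the terminal law:
\begin{equation}\label{eq:saving}
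1-\bar J^\ast_N(\delta,\alpha)\leqslant\frac{2(\ln(1/\delta)+1)}{N-2}+\alpha .
\end{equation}
The constant $2$ cannot be reduced. Indeed, if $\Delta/\ln N\to\infty$ and $\Delta/N\to0$, then for each fixed $\gamma$ the risk in (ii) is eventually below $1/N$, so
\[
1-\bar J^\ast_N(\delta,1/N)=(2+o(1))\,\frac{\ln(1/\delta)}{N}.
\]

To apply the controller of \citet[Algorithms~1 and~2]{steffen:2026}, we need positive definite weights. We use the stage cost $\|x\|_Q^2+u^2$, the terminal cost $\|x\|_Q^2$ and the terminal set $\X$, with
\begin{equation}\label{eq:weights}
\begin{aligned}
Q&=a\,\mathrm{diag}(1,1,1,N^{-2}),\\
\sigma^2&=(1+a)(1+2a)^2+2a .
\end{aligned}
\end{equation}
These choices satisfy their terminal assumption, and $\sigma^2\to1$ as $a\downarrow0$. Thus \eqref{eq:saving} limits, up to $O(a)$, the amount by which any safe controller can improve on their bound $\sigma^2$.

\begin{thm}\label{thm:algorithm}
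Let $N\geqslant3$, $2a^2\leqslant1-\theta^2$ and $x_0\in\X$. Apply predictor substitution with \eqref{eq:W} and \eqref{eq:weights}, using the shifted sequence as the only candidate.

(i) If the update of $y$ in \eqref{eq:example} is replaced by $y_{k+1}=0$, then Assumption~\ref{as:valid} holds with $\delta=0$, the constraints always hold, and $\bar J\leqslant a^2$.

(ii) The plant \eqref{eq:example} satisfies Assumption~\ref{as:valid} with $\delta=e^{1-(N-2)\psi(\theta)}$. For every disturbance sequence, its state leaves $\X$ at some time $k\leqslant3N-2$.
\end{thm}

The proof is in Appendix~\ref{app:algorithm}. With $N=50$, $\theta=0.9$ and $a=0.1$, for instance, every predictor has failure probability below $2\times10^{-10}$ in every open-loop experiment, yet the closed loop violates the constraints within $148$ steps.

Since $\psi(\theta)\to\ln2$ as $\theta\to1$, such failures occur with $\delta=e^{-\rho N}$ for every $\rho<\ln2$, provided $a$ is small and $N$ is large. This exponent is sharp. Each disturbance sequence of length $N$ has probability $2^{-N}$, so $\delta<2^{-N}$ already forces the error bounds to be deterministic.

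\section{Conclusions and future directions}\label{sec:conclusion}
For the plants considered here, an $N$-step error bound of confidence $1-\delta$ supports about $\ln(1/\delta)$ nats of feedback per horizon, beyond the feedback law under which it was validated. The optimal guaranteed cost is asymptotically the cost--rate function at this rate. The unrestricted re-optimisation offered by predictor substitution thus depends on the error bounds being deterministic, and no change to the algorithm removes this dependence.

The result is a worst case over plants consistent with the predictors. Further knowledge, such as linearity or a contraction metric for the whole plant, can remove the limit. The controllers that attain it are randomised and are not obtained from a receding horizon optimisation. It remains open how to impose an information budget efficiently within such an optimisation, and how much is lost by insisting on deterministic controllers.

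\appendix
\section{Details of the example}

\subsection{Proof of Theorem~\ref{thm:finite}(i)}\label{app:lower}
We first bound the open-loop failure probability of \eqref{eq:example}. Let $\lambda=\artanh(\theta)/(2\theta)$. For a uniform sign $z$ and any real $v$,
\[
\ln\E e^{-\lambda((z+v)^2-c)}=-\lambda\theta^2-\lambda v^2+\ln\cosh(2\lambda v).
\]
The right side is even in $v$, with derivative $2\lambda(\tanh(2\lambda v)-v)$. On $[0,\infty)$ this derivative is strictly concave and vanishes at $0$ and $\theta$. The maximum is therefore attained at $v=\theta$, where it equals
\[
-\theta\artanh\theta-\tfrac12\ln(1-\theta^2)=-\psi(\theta).
\]
Fix an initial state and a perturbation sequence. If $y_N\neq0$, then $b_{N-1}<2$. Since $b$ falls by at most $1$ per step, $b_j<N$ for $1\leqslant j\leqslant N-1$, and the upper limit on $b$ is inactive. It follows that $\sum_{j=1}^{N-2}(u_j^2-c)<2c$. The signs $z_1,\ldots,z_{N-2}$ are independent, so Markov's inequality gives
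\begin{equation}\label{eq:exdelta}
\Pr(y_N\neq0)\leqslant e^{2\lambda c-(N-2)\psi(\theta)}\leqslant e^{1-(N-2)\psi(\theta)} .
\end{equation}
The last step uses $\artanh\theta\leqslant\theta/(1-\theta^2)$.

If $(\Delta+1)/(N-2)\geqslant\ln2$, the claimed lower bound is zero and the plant with $y_{k+1}=0$ will do. Otherwise choose $\theta$ with $\psi(\theta)=(\Delta+1)/(N-2)$. By \eqref{eq:exdelta}, the plant \eqref{eq:example} belongs to $\G(N,\delta)$.

Under any controller, let $o_k=\max\{0,1-u_k^2/c-b_k\}$, so that $o_k\leqslant1$ and
\[
b_{k+1}\leqslant b_k+u_k^2/c-1+o_k .
\]
If $k\geqslant1$ and $o_k>0$, then $b_k<1$ and $u_k^2<1=z_k^2$. Hence $y_{k+1}=1$ and $q_{k+1}\neq0$, so $x_{k+1}\notin\X$. Summing over $k$ gives
\[
\frac1c\sum_{k=1}^Tu_k^2\geqslant T-N-\sum_{k=1}^T\mathbf 1_{\{x_{k+1}\notin\X\}} .
\]
Taking expectations, dividing by $T$ and letting $T\to\infty$ yields $\bar J\geqslant c(1-\bar F)$, as required. \qed

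\subsection{Proof of Theorem~\ref{thm:finite}(ii)}\label{app:upper}
Choose $\theta\in(0,1]$ with $\theta^2=\Gamma((1-\gamma)\Delta/N)$ and write $\psi=\psi(\theta)$, so that $N\psi\leqslant(1-\gamma)\Delta$. Let $\zeta_k$ be independent signs with mean $\theta$, independent of the disturbances, and apply
\[
v_k=-\theta\,\zeta_k\,\mathrm{sgn}(z_k).
\]
For $k\geqslant1$ we have $\E u_k^2=\E(1-\theta\zeta_k)^2=1-\theta^2$, which is the stated cost.

Apply Lemma~\ref{lem:change} with $j=k\geqslant1$, $i=N$ and $t=k+N$. Let $\nu$ be the product of the conditional law of $v_k$ and the uniform law on $\{\pm\theta\}^{N-1}$. Then
\[
\Lambda=\prod_{p=k+1}^{k+N-1}(1+\theta\zeta_p).
\]
The variable $Y=\ln(1+\theta\zeta_p)$ satisfies $Y\leqslant1$ and $\E Y=\psi\leqslant1$. Its variance is zero if $\theta=1$, and otherwise
\[
\mathrm{Var}\,Y=(1-\theta^2)\artanh^2\theta\leqslant\theta^2\leqslant2\psi,
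\]
where the first inequality is $w\leqslant\sinh w$ with $w=\artanh\theta$. Thus $\E Y^2\leqslant3\psi$. Since $e^w\leqslant1+w+w^2$ for $w\leqslant1$, we have $\E e^{sY}\leqslant e^{s(1+3s)\psi}$ for $s\in[0,1]$.

Take $s=\gamma/9$ and $B=(1-\gamma/3)\Delta$. Then $(1+3s)N\psi\leqslant(1-2\gamma/3)\Delta$, and Markov's inequality gives
\[
\Pr(\Lambda>e^B)\leqslant e^{-s\gamma\Delta/3}=\delta^{\gamma^2/27}.
\]
Also $e^B\delta=\delta^{\gamma/3}\leqslant\delta^{\gamma^2/27}$. A violation at time $k+N$ requires the $N$-step predictor to fail, so the result follows. \qed

\subsection{Proof of Theorem~\ref{thm:algorithm}}\label{app:algorithm}
Write $\ell_Q(x,v)=\|x\|_Q^2+(z+v)^2$. The terminal assumption of \citet{steffen:2026} holds because $\bar f_1(x,0)=0$, $\W_1\subseteq\X$, $\kappa(\X)\subseteq\U$ and
\[
\|w\|_Q^2-\|x\|_Q^2+\ell_Q(x,0)=\|w\|_Q^2+z^2\leqslant\sigma^2
\]
for all $x\in\X$ and $w\in\W_1$.

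We recall how their controller operates at full horizon. At time $k$, the set $\X_{i|k}$ is given by the $s_{i|k}$-step predictor started at time $k+i-s_{i|k}$, with $\X_{0|k}=\{x_k\}$ and $s_{i|0}=i$. The controller minimises
\[
J=\sum_{i=0}^{N-1}\max_{x\in\X_{i|k}}\ell_Q(x,v_{i|k})+\max_{x\in\X_{N|k}}\|x\|_Q^2
\]
subject to the state, input and terminal constraints on these sets. Let $J_k^\ast$ be the minimum. At time $k+1$ it tests the shifted sequence $\tilde v=\{v^\ast_{1:N-1|k},0\}$ using predictors started at $x_{k+1}$. It sets $s_{i|k+1}=s_{i+1|k}$ at the stages that fail and $s_{i|k+1}=i$ at the others. The horizon remains $N$ if stage $N$ passes, the substituted sets satisfy the constraints under $\tilde v$, and
\begin{equation}\label{eq:costtest}
J(\tilde v)\leqslant J_k^\ast-\ell_Q(x_k,v_k)+\sigma^2 .
\end{equation}
The same bound on $J$ is imposed in the optimisation. It does not alter the minimiser when $\tilde v$ is feasible.

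\emph{The minimiser.} By \eqref{eq:X} and \eqref{eq:W}, for $x_k\in\X$ the constraints reduce to $|v_{i|k}|\leqslant1$ if $s_{i+1|k}=N$, and $v_{i|k}=0$ otherwise. The sets are boxes and $Q$ is diagonal. Up to a constant, the objective is therefore
\[
(z_k+v_{0|k})^2+av_{0|k}^2+\sum_{i=1}^{N-1}\varphi(v_{i|k}),
\]
where $\varphi(v)=av^2+\max_{z\in\Xi}\{az^2+(z+v)^2\}$. The function $\varphi$ is strictly convex and $\varphi'(0)=2(1+2a)>0$. Hence, for $i\geqslant1$, we have $v^\ast_{i|k}\neq0$ exactly when $s_{i+1|k}=N$.

\emph{The substitutions.} We claim that, as long as the state has stayed in $\X$, the horizon is $N$ and
\begin{equation}\label{eq:indices}
s_{i|k}=\begin{cases}N&\text{if }i\geqslant N-k,\\ i&\text{otherwise.}\end{cases}
\end{equation}
This holds at $k=0$. Suppose that it holds at $k$ and that $x_{k+1}\in\X$. Stage $N$ passes the test. A stage $i<N$ fails exactly when $\tilde v_{i-1}=v^\ast_{i|k}\neq0$, that is, when $i\geqslant N-k-1$. This gives \eqref{eq:indices} at $k+1$. Under $\tilde v$ we then have $\X_{i|k+1}=\X^\ast_{i+1|k}$ for $1\leqslant i<N$ and $\X_{N|k+1}=\W_N$, so the constraints hold.

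It remains to check \eqref{eq:costtest}. The new stage costs $1,\ldots,N-2$ equal the old stage costs $2,\ldots,N-1$. The state $x_{k+1}$ can lie outside the box $\X^\ast_{1|k}$ only in its $y$-coordinate, so the new stage cost $0$ exceeds the old stage cost $1$ by at most $a$. The new stage cost $N-1$ exceeds the old terminal cost by at most $(1+2a)^2$. The new terminal cost is $a(1+2a)^2+a$. These three amounts sum to $\sigma^2$, which proves \eqref{eq:costtest} and the claim.

\emph{The closed loop.} By \eqref{eq:indices}, for $k\geqslant N-1$ and until the first violation, the controller applies
\[
v_k=-z_k/(1+a),\qquad\text{so that}\quad u_k^2\leqslant a^2 .
\]
If $y_{k+1}=0$ for all $k$, no predictor fails and no violation occurs, which proves (i).

For (ii), the value of $\delta$ is given by \eqref{eq:exdelta}. Suppose that $x_0,\ldots,x_{3N-3}\in\X$. Since $a^2/c\leqslant1/2$, we have $b_{k+1}\leqslant\max\{0,b_k-1/2\}$ for $N-1\leqslant k\leqslant3N-4$. As $b_{N-1}\leqslant N$, this gives $b_{3N-3}\leqslant1$. Then $y_{3N-2}=1$ and $|q_{3N-2}|=1/(1+a)$, so $x_{3N-2}\notin\X$. \qed

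\end{document}
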